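# A Short Proof of the Worst-case Complexity Bound for Riemannian Non-monotone Line-search Methods

Claude

*Autonomous unpublished manuscript*

Oviedo bounded the number of iterations that a general non-monotone line-search method on a Riemannian manifold needs to reach an ε-stationary point. We give a short, self-contained proof of this theorem, with the same hypotheses and constants. The proof rests on one observation: the smallest starting step-size of a run is either the one supplied by the user or a value that some line search has rejected. It is therefore enough to examine a single rejected trial, and no preliminary lemma, induction or case analysis is needed. The global convergence of the method follows from the same estimate.

Keywords: Riemannian optimization; Non-monotone line search; Backtracking; Iteration complexity.

## 1. Introduction

Let $M$ be a Riemannian manifold and let $F: M \to \mathbb{R}$ be continuously differentiable, with Riemannian gradient $\nabla_M F$. We consider the problem

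$$\min_{x \in M} F(x). \tag{1.1}$$

Eigenvalue computations and low-rank matrix completion are typical instances, see [1, 3]. For an iterative method applied to (1.1), we ask how many iterations guarantee a point with $\|\nabla_M F(x)\|_x \le \varepsilon$.

In the Euclidean case, Sachs and Sachs [11] described many non-monotone line searches by a single Armijo rule, relaxed by terms $\nu_k \ge 0$. Grapiglia and Sachs proved an $\mathcal{O}(\varepsilon^{-2})$ bound for this scheme when $\{\nu_k\}$ is summable [6], and later treated all sequences whose averages tend to zero [7, Theorem 2.7]. Oviedo [10, Theorem 1] extended the latter result to manifolds, allowing retractions that are only locally defined. His theorem is the subject of this note.

For monotone Riemannian line searches, complexity bounds are given by Boumal, Absil and Cartis [4, Theorem 8] and by Leggio and Scuppa [9, Proposition 3.1]. There the first trial of each search does not depend on earlier step-sizes, so every iteration can be studied in isolation. In [6, 7, 10], each search inherits its first trial $\alpha_k$ from the preceding one, and one must rule out a gradual collapse of the step-sizes.

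Most of the proof in [10] deals with this point. Its Lemma 1 constructs an interval of step-sizes that are acceptable at every iteration. Its Lemma 2 then carries a lower bound from $\alpha_k$ to $\alpha_{k+1}$, by an induction with three nested case distinctions. The proof in [7] likewise depends on a separate step-size lemma, for which it refers to [6, Lemma 2].

We look instead at the smallest of $\alpha_0, \dots, \alpha_K$. Unless this number equals $\alpha_0$, its minimality alone shows that it was tried and rejected, and the failed test bounds it from below. This choice, which replaces both lemmas, is our contribution. The remaining ingredients are classical: summing the decrease inequalities and estimating a rejected step are standard for the Armijo rule [2], see also [4, Theorem 3 and Lemma 7]. A related extremal device appears in trust-region theory, where one considers the first iteration whose radius falls below a threshold [5, Section 6.4].

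Section 2 recalls the algorithm, and Section 3 proves the complexity theorem. Global convergence is deduced in Section 4, and Section 5 concludes.

## 2. Non-monotone line-search algorithm

We write $g_k = \nabla_M F(x_k)$ and omit the base point from inner products and norms. Let $R$ be a retraction [1] such that $R_{x_k}$ is defined on the closed ball of radius $\varphi_k \in (0, \infty]$ about the origin of $T_{x_k}M$.

Given a direction $d_k \in T_{x_k}M$, a term $\nu_k \ge 0$ and a constant $c_1 \in (0,1)$, call $t > 0$ *acceptable at iteration $k$* if

$$t\|d_k\| \le \varphi_k \tag{2.1}$$

and

$$F(R_{x_k}(t d_k)) \le F(x_k) + \nu_k + c_1 t \langle g_k, d_k \rangle. \tag{2.2}$$

The method of [10] is the following.

**Algorithm 1.** Given $x_0 \in M$, $\alpha_0 > 0$ and $\delta, c_1 \in (0,1)$, repeat for $k = 0, 1, 2, \dots$

1. Pick a nonzero descent direction $d_k \in T_{x_k}M$ and a number $\nu_k \ge 0$.
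2. Let $l_k$ be the least integer $l \ge 0$ for which $\alpha_k \delta^{l}$ is acceptable at iteration $k$.
3. Put $x_{k+1} = R_{x_k}(\alpha_k \delta^{l_k} d_k)$ and $\alpha_{k+1} = \alpha_k \delta^{l_k - 1}$.

Step 2 terminates because $t \mapsto F(R_{x_k}(t d_k))$ has derivative $\langle g_k, d_k \rangle < c_1 \langle g_k, d_k \rangle$ at $t = 0$. If some $g_k$ vanishes, the method has found a stationary point and stops, so we only discuss infinite runs.

The choice $\nu_k = 0$ gives the Armijo rule. The rules of Grippo, Lampariello and Lucidi [8] and of Zhang and Hager [12] arise when $F(x_k) + \nu_k$ is, respectively, a maximum or a weighted mean of past objective values.

## 3. Complexity analysis

We keep the hypotheses of [10], namely $\varphi_{\inf} := \inf_k \varphi_k > 0$ and the five conditions below.

- **A1.** $F \ge F_{low}$ on $M$, for some $F_{low} \in \mathbb{R}$.
- **A2.** For some $L_g \ge 0$, all $k$ and all $\xi \in T_{x_k}M$ with $\|\xi\| \le \varphi_k$,
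$$|F(R_{x_k}(\xi)) - F(x_k) - \langle g_k, \xi \rangle| \le \tfrac{L_g}{2} \|\xi\|^2.$$
- **A3.** For some $c_2 \in (0,1]$ and $0 < c_3 < c_4$, and all $k$,
$$-\langle g_k, d_k \rangle \ge c_2 \|g_k\| \|d_k\|, \qquad c_3 \|g_k\| \le \|d_k\| \le c_4 \|g_k\|.$$
- **A4.** $\|d_k\| \le D$, for some $D > 0$ and all $k$.
- **A5.** $\frac{1}{K} \sum_{k=0}^{K-1} \nu_k \to 0$ as $K \to \infty$.

Put $c_5 = c_2 c_3 / c_4^2$. Since $c_5 \le c_2/c_4$, assumption **A3** gives

$$-\langle g_k, d_k \rangle \ge c_2 c_3 \|g_k\|^2 \qquad \text{and} \qquad -\langle g_k, d_k \rangle \ge c_5 \|d_k\|^2. \tag{3.1}$$

Reading a division by $L_g = 0$ as $+\infty$, define

$$\underline{\alpha} = \min\left\{ \alpha_0,\ \frac{\varphi_{\inf}}{D},\ \frac{2(1-c_1)c_5}{L_g} \right\}, \qquad \kappa_c = c_1 c_2 c_3 \delta \underline{\alpha}. \tag{3.2}$$

This is the constant $\kappa_c$ of [10, (3.14)]. It is written there as the minimum of $c_1 c_2 c_3 \delta \underline{\alpha}$ and $2\delta c_1 c_2 c_3 c_5 (1-c_1)/L_g$, and the first number never exceeds the second.

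Under **A5**, for $\varepsilon > 0$, let $K(0,\varepsilon)$ be any positive integer such that

$$\frac{1}{K} \sum_{k=0}^{K-1} \nu_k \le \frac{\kappa_c \varepsilon^2}{2} \qquad \text{for all } K \ge K(0,\varepsilon). \tag{3.3}$$

The second assertion below is Theorem 1 of [10].

**Theorem 1.** *Let $\{x_k\}$ be produced by Algorithm 1 under **A1**–**A4**. Then, for every $K \ge 1$,*

$$\kappa_c \sum_{k=0}^{K-1} \|g_k\|^2 \le \big(F(x_0) - F_{low}\big) + \sum_{k=0}^{K-1} \nu_k. \tag{3.4}$$

*If **A5** also holds, $\varepsilon > 0$ and*

$$K \ge \max\left\{ K(0,\varepsilon),\ \frac{2(F(x_0) - F_{low})}{\kappa_c \varepsilon^2} \right\}, \tag{3.5}$$

*then $\min_{0 \le k < K} \|g_k\| \le \varepsilon$.*

*Proof.* Let $t = \min\{\alpha_0, \dots, \alpha_K\}$. The step-size accepted at iteration $k < K$ is $\delta \alpha_{k+1} \ge \delta t$. Adding the inequalities (2.2) for these $K$ steps, and using (3.1) and **A1**, we get

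$$c_1 c_2 c_3 \delta t \sum_{k=0}^{K-1} \|g_k\|^2 \le \big(F(x_0) - F_{low}\big) + \sum_{k=0}^{K-1} \nu_k.$$

Thus (3.4) holds if $t \ge \underline{\alpha}$.

Suppose that $t < \underline{\alpha}$. Then $t \ne \alpha_0$, so $t = \alpha_{j+1} = \alpha_j \delta^{l_j - 1}$ for some $j < K$, and $t \le \alpha_j$ forces $l_j \ge 1$. Hence $t$ was tried and rejected at iteration $j$. It satisfies (2.1), because $t\|d_j\| \le \underline{\alpha} D \le \varphi_j$, so it violates (2.2). By $\nu_j \ge 0$ and **A2**,

$$c_1 t \langle g_j, d_j \rangle < F(R_{x_j}(t d_j)) - F(x_j) \le t \langle g_j, d_j \rangle + \tfrac{L_g}{2} t^2 \|d_j\|^2.$$

With (3.1), this yields $L_g t > 2(1-c_1)c_5 \ge L_g \underline{\alpha}$, contradicting $t < \underline{\alpha}$. This proves (3.4).

Under (3.5), each of the two terms on the right of (3.4) is at most $K \kappa_c \varepsilon^2 / 2$. So the mean of $\|g_0\|^2, \dots, \|g_{K-1}\|^2$ is at most $\varepsilon^2$, and so is their minimum. □

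**Remark 1.** For a given $K$, the proof applies **A2** to one tangent vector and **A4** to one direction, both at iteration $j$. The constant $c_5$ enters only through (3.1), so it may be replaced by the larger value $c_2/c_4$.

For summable non-monotone terms we obtain the $\mathcal{O}(\varepsilon^{-2})$ bound.

**Corollary 1.** *Assume **A1**–**A4** and that $B := F(x_0) - F_{low} + \sum_{k=0}^{\infty} \nu_k$ is finite. If $\varepsilon > 0$ and $K$ is a positive integer with $K \ge B/(\kappa_c \varepsilon^2)$, then $\min_{0 \le k < K} \|g_k\| \le \varepsilon$.*

*Proof.* By (3.4), $\kappa_c K \min_{0 \le k < K} \|g_k\|^2 \le B \le \kappa_c K \varepsilon^2$. □

**Remark 2.** When $B$ is finite, **A4** can be dropped, provided that $\varphi_{\inf}/D$ is replaced by $c_1 c_5 \delta \varphi_{\inf}^2 / B$ in (3.2). Indeed, **A4** served only to show that $t < \underline{\alpha}$ implies $t\|d_j\| \le \varphi_j$. By (2.2) and **A1**, the positive numbers $-c_1 \delta \alpha_{k+1} \langle g_k, d_k \rangle$ have sum at most $B$. Keeping only the term $k = j$ and using (3.1), we find $c_1 c_5 \delta t \|d_j\|^2 \le B$. With the new value of $\underline{\alpha}$, it follows that $t^2 \|d_j\|^2 \le \underline{\alpha} B/(c_1 c_5 \delta) \le \varphi_{\inf}^2$, as required.

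## 4. Global convergence

The two convergence theorems of [10] can also be read off from (3.4). The first concerns summable sequences $\{\nu_k\}$.

**Theorem 2.** *Under **A1**–**A4**, if $\sum_{k=0}^{\infty} \nu_k < \infty$, then $\lim_{k \to \infty} \|g_k\| = 0$.*

*Proof.* The right-hand side of (3.4) is bounded in $K$, so the series $\sum_k \|g_k\|^2$ converges. □

By Remark 2, this conclusion holds without **A4** as well. The second theorem allows non-summable sequences. It covers every sequence with $\nu_k \to 0$, since the averages of such a sequence also tend to zero.

**Theorem 3.** *Under **A1**–**A5**, $\liminf_{k \to \infty} \|g_k\| = 0$.*

*Proof.* Dividing (3.4) by $K$ shows that $\frac{1}{K} \sum_{k=0}^{K-1} \|g_k\|^2 \to 0$. This is impossible if $\|g_k\|$ eventually stays above a positive constant. □

## 5. Conclusions

We have proved the complexity theorem of [10], with its original constants, from one sum and one failed Armijo test. The dependence of each line search on its predecessor, previously handled by separate step-size lemmas, is settled by considering the smallest starting step-size. The resulting inequality (3.4) also gives global convergence, and for summable non-monotone terms the search directions need not be assumed bounded.

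## References

Statement numbers for [4] and [7] refer to the arXiv versions.

1. Absil P.-A., Mahony R. and Sepulchre R. (2008) Optimization algorithms on matrix manifolds. Princeton University Press.
2. Armijo L. (1966) Minimization of functions having Lipschitz continuous first partial derivatives. Pacific Journal of Mathematics, vol. 16(1), pp. 1–3.
3. Boumal N. (2023) An introduction to optimization on smooth manifolds. Cambridge University Press.
4. Boumal N., Absil P.-A. and Cartis C. (2019) Global rates of convergence for nonconvex optimization on manifolds. IMA Journal of Numerical Analysis, vol. 39(1), pp. 1–33. arXiv:1605.08101.
5. Conn A., Gould N. and Toint Ph. (2000) Trust-region methods. SIAM.
6. Grapiglia G. and Sachs E. (2017) On the worst-case evaluation complexity of non-monotone line search algorithms. Computational Optimization and Applications, vol. 68, pp. 555–577.
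7. Grapiglia G. and Sachs E. (2021) A generalized worst-case complexity analysis for non-monotone line searches. Numerical Algorithms, vol. 87, pp. 779–796. arXiv:1911.06072.
8. Grippo L., Lampariello F. and Lucidi S. (1986) A nonmonotone line search technique for Newton's method. SIAM Journal on Numerical Analysis, vol. 23(4), pp. 707–716.
9. Leggio F. and Scuppa D. (2026) Riemannian gradient method with momentum. arXiv:2603.04078.
10. Oviedo H. (2023) A worst-case complexity analysis for Riemannian non-monotone line-search methods. Preprint, Optimization Online.
11. Sachs E. and Sachs S. (2011) Nonmonotone line searches for optimization algorithms. Control and Cybernetics, vol. 40(4), pp. 1059–1075.
12. Zhang H. and Hager W. (2004) A nonmonotone line search technique and its application to unconstrained optimization. SIAM Journal on Optimization, vol. 14(4), pp. 1043–1056.
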